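\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\mem}{\mathsf{mem}}
\newcommand{\polylog}{\operatorname{polylog}}

\title{No noise needed: averaged gradient descent and power iteration reach the algorithmic threshold for tensor PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In order-$k$ tensor PCA, randomly initialized power iteration and gradient descent are known to find the planted direction $\theta^\star\in S^{d-1}$ only with about $d^{k-1}$ samples, whereas spectral methods need $d^{k/2}$. \citet{wdl} discovered that Langevin dynamics closes this gap once its iterates are averaged. In their work and its successors, injected noise carries the iterate around the sphere. We prove that no noise is needed. For every $k\ge3$, averaging one deterministic trajectory of power iteration and restarting once recovers $\theta^\star$ from $d^{k/2}\polylog(d)$ samples. The same holds for full-batch gradient descent at every step size that exceeds the stability threshold by a polylogarithmic factor. The averaging guarantees extend to single-index models observed in white noise. The reason is that a large step makes old data look new: for nearly $d^{\lfloor k/2\rfloor}$ steps, $N$ passes over $n$ samples act like $nN$ fresh samples. For $k=3$, the number of steps is optimal up to logarithms among all algorithms that query gradients.
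\end{abstract}

\section{Introduction}

A basic question in high-dimensional learning is whether gradient descent uses its data as efficiently as algorithms designed for the problem at hand. Tensor PCA \citep{mr} is the standard example where the answer appears to be no. Spectral and sum-of-squares methods recover the spike of an order-$k$ tensor from about $d^{k/2}$ samples \citep{hss,hsss}, and low-degree lower bounds suggest that this exponent is optimal in polynomial time \citep{kwb}. In contrast, the threshold for randomly initialized power iteration is about $d^{k-1}$ \citep{mr,huang,wz}. The same scale appears for gradient flow and Langevin dynamics \citep{bgj20}, and for online SGD on single-index models with information exponent $k$ \citep{bgj21}.

One way to close the gap is to smooth the landscape, by averaging the gradient over random points \citep{adgm,bcr,dngl}. \citet{wdl} showed that this can happen implicitly. High-temperature Langevin dynamics stays close to a Brownian motion, so its time average computes a smoothed gradient, although no single iterate correlates with $\theta^\star$. \citet{ds} reached the threshold $d^{k/2}$ for every $k$ by restarting from a time average on the same tensor. \citet{khoury} shortened the averaging time for odd $k$ and proved a matching lower bound for $k=3$. All of these arguments need a source of randomness that is independent of the data and mixes the iterate. \citet{wdl} conjectured that minibatch sampling could be that source.

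We ask whether any such source is necessary. There are hints that it is not. \citet{otr} report that large steps help power iteration in simulations, and \citet{cohen} find that the oscillations of full-batch gradient descent, once averaged, act as a regularizer. Rigorous results are far from this regime. \citet{kov} separate full-batch from online gradient descent for information exponent two. For $k\ge3$, the analysis of \citet{wz} follows power iteration for $d^{1/(2k-2)}$ steps and lowers its threshold by a logarithmic factor. The difficulty is that a deterministic trajectory is a function of the very noise that we hope to average away. We must also follow it until long after its iterates span $\R^d$. Our main result overcomes both obstacles.

\begin{theorem}[Main theorem (informal)]
Let $k\ge3$ and $d^{k/2}\polylog(d)\le n\le d^{k-1}/\polylog(d)$. Run tensor power iteration, or projected gradient descent with any step size above $\sqrt{n/d}\,\polylog(d)$, for $d^{\lfloor k/2\rfloor}/\polylog(d)$ steps from a random start. With high probability, every iterate has correlation $\tO(d^{-1/2})$ with $\theta^\star$. Yet if the same iteration is restarted on the same tensor from the time-averaged estimator of Algorithm~\ref{alg}, it comes within $O(\sqrt{d/n})$ of $\pm\theta^\star$ in $O(\log d)$ steps.
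\end{theorem}

At a random point the Hessian of the loss has norm of order $\sqrt{d/n}$, so $\sqrt{n/d}$ is the classical stability threshold for the step size. The initial point is the only random choice. If $\theta^\star$ is itself uniformly random, rotation invariance allows any fixed initial point.

\section{Setup and Main Contributions}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\mu$ for the uniform measure on $S^{d-1}$, and $P_\theta^\perp=I-\theta\theta^\top$. The model is fixed and $d\to\infty$. The letters $c,C$ denote positive constants depending only on the model. Both $a\lesssim b$ and $a=\tO(b)$ mean $|a|\le b\log^Cd$. An event has \emph{high probability} if it fails with probability $d^{-\omega(1)}$, so we may intersect polynomially many such events. We set
\[
\rho=\log^{-C_0}d,
\]
where $C_0$ is any sufficiently large constant. The exponents hidden in $\lesssim$ never depend on $C_0$. Hence $a\lesssim\rho b$ implies $a=o(b)$.

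\subsection{Setting}
Fix $3\le k\le K$ and reals $c_k,\dots,c_K$ with $c_k\ne0$ and $\sum_jc_j^2=1$. Let
\[
\xi(q)=\sum_{j=k}^Kc_j^2q^j,\qquad \Phi(\theta)=\bigoplus_{j=k}^Kc_j\theta^{\otimes j}\ \in\ \cH=\bigoplus_{j=k}^K(\R^d)^{\otimes j},
\]
so that $\langle\Phi(\theta),\Phi(\theta')\rangle=\xi(\theta\cdot\theta')$. With $Z$ a standard Gaussian vector in $\cH$, the data and the loss are
\[
T=\Phi(\theta^\star)+n^{-1/2}Z,\qquad L(\theta)=-\langle T,\Phi(\theta)\rangle .
\]

\subsubsection{Tensor PCA}
The case $\Phi(\theta)=\theta^{\otimes k}$ is tensor PCA. Here $T$ is the mean of $n$ samples with unit noise, and $L$ is the negative log-likelihood up to an affine map.

\subsubsection{Single-Index Models}
Let $\sigma=\sum_jc_jh_j$ be a polynomial link with information exponent $k$, where the $h_j$ are the normalized Hermite polynomials. Suppose that $x\mapsto\sigma(\theta^\star\cdot x)$ is observed in white noise of level $n^{-1/2}$ on Gaussian space. The correlation loss of the student $\sigma(\theta\cdot x)$ is then a Gaussian process on the sphere with mean $-\xi(\theta\cdot\theta^\star)$ and covariance $\xi(\theta\cdot\theta')/n$. This is the law of $L$. A Gaussian model of this kind also arises as a limit of the single-index model with i.i.d.\ samples \citep{mz}. Corollary~\ref{cor:iid} treats i.i.d.\ samples with very noisy labels.

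\subsection{The Learning Algorithm}

\begin{algorithm}[H]
\caption{Averaged full-batch gradient descent}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} loss $L$, step size $\eta\in(0,\infty]$, number of steps $N$
\STATE Draw $\theta_0\sim\mu$. For $t=0,\dots,N-1$, set
\[
\theta_{t+1}=\frac{\eta^{-1}\theta_t+b(\theta_t)}{\|\eta^{-1}\theta_t+b(\theta_t)\|}
\]
\STATE \textbf{Odd $k$:} output the direction $\hat\theta$ of $\bar\theta=\frac1N\sum_{t=1}^N\theta_t$
\STATE \textbf{Even $k$:} output a top unit eigenvector $\hat\theta$ of $\hat M=\frac1{2N}\sum_{t=0}^{N-1}(\theta_t\theta_{t+1}^\top+\theta_{t+1}\theta_t^\top)$
\end{algorithmic}
\end{algorithm}

We allow two choices of $b$. \emph{Spherical} gradient descent uses $b(\theta)=-P_\theta^\perp\nabla L(\theta)$. For tensor PCA we also allow \emph{projected} gradient descent, which uses $b=-\nabla L$. At $\eta=\infty$ the latter is power iteration on the symmetrization of $T$. If a vector to be normalized vanishes, we use the latest iterate instead. The estimators are those of \citet{wdl}, except that $\hat M$ pairs consecutive iterates.

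\begin{assumption}\label{as}
The parameters satisfy
\[
\eta\ge\rho^{-9}\sqrt{n/d},\qquad 1\le N\le\rho^9d^{\lfloor k/2\rfloor},\qquad 1\le n\le\rho^9d^{k-1}.
\]
\end{assumption}
The last condition restricts attention to the range in which the iterates themselves fail.

\subsection{Main Contributions}
\begin{itemize}
\item We show that averaging lowers the sample complexity of power iteration and large-step gradient descent from $d^{k-1}$ to $d^{k/2}$, up to logarithms. There is no injected noise, minibatching, smoothing or sample splitting.
\item At the threshold we use fewer than $d^{\lfloor k/2\rfloor}$ gradients. For even $k$, the averaging phase of \citet{ds} lasts for $d^{2k+o(1)}$ relaxation times. For $k=3$, our count matches the query lower bound of \citet{khoury} up to logarithms, throughout our range of $n$.
\item We describe the whole trajectory. It is the sum of an isotropic process with logarithmic memory, a drift along $\theta^\star$, and a remainder that we bound in operator norm. For $k\ge4$ this description holds for polynomially more steps than the dimension.
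\end{itemize}

\section{Main Results}

The accuracy of the estimator depends on $n$ and $N$ through their product. Define
\[
\nu=\sqrt{\frac{n}{d^k}},\qquad R=\nu\sqrt N=\sqrt{\frac{nN}{d^k}},\qquad
N_\star=\begin{cases}(d^{k-1}/n)^{\frac{k-1}{k-2}}&k\text{ odd},\\ d^k/n&k\text{ even}.\end{cases}
\]
Here $\nu$ is the drift per step and $N_\star$ is the number of steps that we need. As soon as $n\ge\rho^{-12}d^{k/2}$, Assumption~\ref{as} leaves room for a choice $N\ge\rho^{-2}N_\star$.

\begin{theorem}[Odd $k$]\label{thm:odd}
Let $k$ be odd and let Assumption~\ref{as} hold. With high probability, $\|\hat\theta-\theta^\star\|\lesssim R^{-1}+\rho$. If $N\ge\rho^{-2}N_\star$, then with high probability $\hat\theta\cdot\theta^\star$ is positive and
\[
\hat\theta\cdot\theta^\star\gtrsim\min(1,R),\qquad \sqrt{n/d}\,(\hat\theta\cdot\theta^\star)^{k-2}\gtrsim\rho^{-1}.
\]
\end{theorem}

The last inequality says that the signal dominates the curvature of the loss at $\hat\theta$. The spectral step of \citet{hsss} therefore completes the recovery.

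\begin{corollary}\label{cor:hess}
In Theorem~\ref{thm:odd}, let $N\ge\rho^{-2}N_\star$. With high probability, the top eigenvector of $-\nabla^2L(\hat\theta)$ is within $\tO(\rho)$ of $\pm\theta^\star$.
\end{corollary}

For even $k$, averaging alone reaches the threshold.

\begin{theorem}[Even $k$]\label{thm:even}
Let $k$ be even and let Assumption~\ref{as} hold. With high probability, $\min_\pm\|\hat\theta\pm\theta^\star\|\lesssim R^{-1}+\rho$. In particular, the error is $\tO(\rho)$ when $N\ge\rho^{-2}N_\star$.
\end{theorem}

In tensor PCA the Hessian is unnecessary. It suffices to run the same iteration again.

\begin{theorem}[One restart]\label{thm:restart}
Consider projected gradient descent on tensor PCA of any order $k\ge3$. Let Assumption~\ref{as} hold with $N\ge\rho^{-2}N_\star$. Starting from $\hat\theta$, take $\lceil\log_2d\rceil$ further steps with the same tensor and step size. With high probability, the last iterate is within $C\sqrt{d/n}$ of $\theta^\star$, up to sign if $k$ is even.
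\end{theorem}

For $k=3$ this uses $\tO(d^4/n^2)$ gradients. \citet{khoury} proves that, for a uniformly random spike, every adaptive algorithm needs $\Omega(d^4/n^2)$.

\begin{corollary}\label{cor:iid}
Let $x_i\sim\mathcal N(0,I_d)$ and $y_i=\sigma(\theta^\star\cdot x_i)+\mathcal N(0,\tau^2)$ be $n\tau^2$ independent samples, where $\tau\ge d^{K+1}$. Then Theorems~\ref{thm:odd} and~\ref{thm:even} hold, with probability $1-o(1)$, for spherical gradient descent on the empirical correlation loss.
\end{corollary}

\section{Overview of Proof Ideas}

Like \citet{wdl}, we compare the iterates with an isotropic process that carries no signal. Their process is driven by the injected Brownian motion. We have to build ours from the data. Let $\ell=\lceil k\log d\rceil$.

\begin{theorem}[Structure of the trajectory]\label{thm:structure}
Let Assumption~\ref{as} hold. There are i.i.d.\ vectors $\zeta_{-1},\zeta_0,\ldots\sim\mathcal N(0,I_d/d)$ and unit vectors $\psi_0=\theta_0,\psi_1,\dots,\psi_N$ with the following properties. Each $\psi_t$ is an orthogonally equivariant function of $(\zeta_s)_{t-\ell\le s<t}$. Define $E_t$ by
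\[
\theta_{t+1}=\psi_{t+1}+\beta_t\theta^\star+E_t,\qquad \beta_t=\sqrt{\frac{n}{d\,\xi'(1)}}\;\xi'(\psi_t\cdot\theta^\star).
\]
Then with high probability, for all $t$ and all $s\ne t$,
\begin{gather*}
\big\|[E_0,\dots,E_{N-1}]\big\|\lesssim1+\rho R,\qquad |E_t\cdot\theta^\star|\lesssim d^{-\lceil k/2\rceil/2}+\rho\nu,\\
|\psi_s\cdot\psi_t|\le\rho,\qquad|\theta_t\cdot\theta^\star|\lesssim d^{-1/2}.
\end{gather*}
\end{theorem}

The rest of this section is a sketch. Complete proofs are in the appendices.

\subsection{Extracting Fresh Noise}
We use Gaussian conditioning \citep{bolt,bm}, which \citet{huang} and \citet{wz} applied to power iteration. The argument of \citet{wz} reveals the tensor on the span of the past iterates, and this leaves no randomness after $d$ steps. We reveal only the $d$ linear measurements of $Z$ made at each step. The new part of step $t$ is a Gaussian innovation $\zeta_t$. The rest of the gradient is a conditional mean, which we split into the recent and the distant past.

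\subsection{Analyzing the Recent Past}
At these step sizes we cannot expect the map $\theta_t\mapsto\theta_{t+1}$ to contract for a fixed tensor. The main observation is that the recursion does contract for fixed \emph{innovations}. We expand the contribution of the last $\ell$ steps as a sum over paths in time. A copy of the recursion that starts with no history, and shares the innovations, then approaches the true trajectory geometrically. The vector $\psi_t$ is the copy started $\ell$ innovations ago.

\subsection{Analyzing the Distant Past}
The distant past contributes a polynomial vector field $e(\cdot)$, evaluated at $\theta_t$. This field is determined before $\psi_t$ is drawn, and $\theta_t$ is within $2/\sqrt d$ of the uniform point $\psi_t$. Polynomials of bounded degree keep their size under such a perturbation, so we may treat $\theta_t$ as a fresh uniform point. A matrix martingale bound gives $\|\E_\mu ee^\top\|\lesssim d^{-\lfloor k/2\rfloor}$. The accumulated effect of reusing the data is thus bounded for $d^{\lfloor k/2\rfloor}$ steps. This estimate and the contraction depend on each other, and we prove them together by induction on time.

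\subsection{Recovery of $\theta^\star$}
For odd $k$, the drift $\beta_t$ has mean of order $\nu$, while the average of the $\psi_t$ has length about $N^{-1/2}$. Their ratio is $R$. For even $k$, the correlation between $\beta_t$ and $\psi_t$ creates a spike in $\hat M$, again $R$ times larger than the fluctuations. At $n=d^{k/2}$ and $N=d^{\lfloor k/2\rfloor}$ we get $R=1$ for even $k$. For odd $k$ we get $R=d^{-1/4}$, which is the correlation that a restart requires.

\section{Discussion}

\subsection{The Role of the Step Size}
Smoothing needs many well-spread points at which to evaluate the gradient. In earlier work the algorithm generates these points at random. Here the landscape generates them: beyond the stability threshold, the noise in one gradient selects the next point. The roughness that creates spurious minima also supplies the randomness needed to average it out.

\subsection{Limitations and Extensions}
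We lose polylogarithmic factors in the sample size, whereas \citet{ds} and \citet{khoury} lose only constants for Langevin dynamics. We prove nothing about stable step sizes, or about runs longer than Assumption~\ref{as} allows. Our conditioning argument needs a Gaussian landscape, so it does not cover single-index models with i.i.d.\ samples and label noise of constant variance. We expect the same behavior there. The minibatch conjecture of \citet{wdl} is a separate statement, which we do not address.

{\small
\begin{thebibliography}{99}
\bibitem[Anandkumar et~al.(2017)]{adgm} A.~Anandkumar, Y.~Deng, R.~Ge, H.~Mobahi. Homotopy analysis for tensor PCA. \emph{COLT}, 2017.
\bibitem[Bayati and Montanari(2011)]{bm} M.~Bayati, A.~Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem[Beckner(1992)]{beck} W.~Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. \emph{PNAS}, 1992.
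\bibitem[Ben~Arous et~al.(2020)]{bgj20} G.~Ben~Arous, R.~Gheissari, A.~Jagannath. Algorithmic thresholds for tensor PCA. \emph{Ann. Probab.}, 2020.
\bibitem[Ben~Arous et~al.(2021)]{bgj21} G.~Ben~Arous, R.~Gheissari, A.~Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. \emph{JMLR}, 2021.
\bibitem[Biroli et~al.(2020)]{bcr} G.~Biroli, C.~Cammarota, F.~Ricci-Tersenghi. How to iron out rough landscapes and get optimal performances. \emph{J. Phys. A}, 2020.
\bibitem[Bolthausen(2014)]{bolt} E.~Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.}, 2014.
\bibitem[Cohen et~al.(2025)]{cohen} J.~Cohen, A.~Damian, A.~Talwalkar, J.~Z. Kolter, J.~D. Lee. Understanding optimization in deep learning with central flows. \emph{ICLR}, 2025.
\bibitem[Damian et~al.(2023)]{dngl} A.~Damian, E.~Nichani, R.~Ge, J.~D. Lee. Smoothing the landscape boosts the signal for SGD. \emph{NeurIPS}, 2023.
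\bibitem[Das and Schramm(2026)]{ds} A.~Das, T.~Schramm. Averaged annealed Markov chains achieve the algorithmic threshold for tensor PCA, Part II: Langevin dynamics. arXiv:2610.38206.
\bibitem[Hopkins et~al.(2015)]{hss} S.~Hopkins, J.~Shi, D.~Steurer. Tensor principal component analysis via sum-of-squares proofs. \emph{COLT}, 2015.
\bibitem[Hopkins et~al.(2016)]{hsss} S.~Hopkins, T.~Schramm, J.~Shi, D.~Steurer. Fast spectral algorithms from sum-of-squares proofs. \emph{STOC}, 2016.
\bibitem[Huang et~al.(2022)]{huang} J.~Huang, D.~Z. Huang, Q.~Yang, G.~Cheng. Power iteration for tensor PCA. \emph{JMLR}, 2022.
\bibitem[Khoury(2026)]{khoury} M.~Khoury. Optimal observation time and query complexity for spherical tensor PCA. arXiv:2612.43030.
\bibitem[Kova\v{c}evi\'c et~al.(2026)]{kov} F.~Kova\v{c}evi\'c, H.~C. Ji, D.~Wu, M.~Soltanolkotabi, M.~Mondelli. Full-batch gradient descent outperforms one-pass SGD. arXiv:2602.02431.
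\bibitem[Kunisky et~al.(2019)]{kwb} D.~Kunisky, A.~Wein, A.~Bandeira. Notes on computational hardness of hypothesis testing. arXiv:1907.11636.
\bibitem[Montanari and Richard(2014)]{mr} A.~Montanari, E.~Richard. A statistical model for tensor PCA. \emph{NeurIPS}, 2014.
\bibitem[Montanari and Zhou(2026)]{mz} A.~Montanari, K.~Zhou. Replica symmetry breaking and algorithmic thresholds in empirical risk minimization under multi-index model. arXiv:2606.28573.
\bibitem[Ouerfelli et~al.(2021)]{otr} M.~Ouerfelli, M.~Tamaazousti, V.~Rivasseau. Selective multiple power iteration. arXiv:2112.12306.
\bibitem[Tropp(2011)]{tropp} J.~Tropp. Freedman's inequality for matrix martingales. \emph{Electron. Commun. Probab.}, 2011.
\bibitem[Wei et~al.(2026)]{wdl} S.~Wei, A.~Damian, J.~D. Lee. Improved high-dimensional estimation with Langevin dynamics and stochastic weight averaging. arXiv:2603.06028.
\bibitem[Wu and Zhou(2024)]{wz} Y.~Wu, K.~Zhou. Sharp analysis of power iteration for tensor PCA. \emph{JMLR}, 2024.
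\end{thebibliography}}

\appendix

\section{Preliminaries}

Assumption~\ref{as} is in force throughout. Write $v=\theta^\star$, $h=\lfloor k/2\rfloor$, $\alpha=\sqrt{\xi'(1)}$ and $\lambda=\sqrt{n/d}$, so that $\nu=\lambda d^{-(k-1)/2}$. For a unit vector $\theta$, define $A_\theta:\cH\to\R^d$ by
\[
A_\theta X=\langle X,\Phi(\theta)\rangle\,\theta+\alpha^{-1}P_\theta^\perp\nabla\langle X,\Phi(\theta)\rangle,
\]
and put $\Gamma(\theta,\theta')=A_\theta A_{\theta'}^*$. Lemma~\ref{lem:kernel} shows that $\Gamma(\theta,\theta)=I$ and that, with $q=\theta\cdot\theta'$ and $m=\theta\cdot v$,
\begin{align}
\Gamma(\theta,\theta')&=\alpha^{-2}\xi''(q)\,\theta'\theta^\top+q^{k-1}B(\theta,\theta'),\label{eq:gamma}\\
A_\theta\Phi(v)&=\alpha^{-1}\xi'(m)\,v+O(|m|^k)\,\theta.\label{eq:signal}
\end{align}
Here $B$ is a combination of $I,\theta\theta^\top,\theta'\theta'^\top,\theta\theta'^\top$ whose coefficients are fixed polynomials in $q$. Note that $\xi''$ vanishes to order $k-2$ at zero. We set $\Gamma=0$ if either argument is the zero vector.

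Let $A_t=A_{\theta_t}$, $\Gamma_{ij}=\Gamma(\theta_i,\theta_j)$ and $g_t=A_t(\lambda T)$. The algorithm becomes $\theta_{t+1}=U(\theta_t,g_t)$, where $U(\theta,g)$ is the direction of
\begin{equation}\label{eq:update}
g+\big(\gamma+(\kappa-1)\,\theta\cdot g\big)\theta,\qquad \gamma=\frac{\lambda}{\alpha\eta}\le\rho^9.
\end{equation}
Here $\kappa=0$ for spherical and $\kappa=\sqrt k$ for projected gradient descent.

\paragraph{Innovations.} Realize $\theta_0$ as the direction of $\zeta_{-1}\sim\mathcal N(0,I/d)$. Let $\Pi_t=0$ for $t\le0$. For $0\le t\le N$, take the polar decomposition
\[
(I-\Pi_t)A_t^*=Q_tS_t^{1/2},\qquad S_t=A_t(I-\Pi_t)A_t^*,
\]
where $Q_t$ is an isometry from $\R^d$ into $\ker\Pi_t$. If $S_t$ is singular, choose $Q_t$ as a measurable function of $\theta_0,\dots,\theta_t$. Put
\[
\Pi_{t+1}=\Pi_t+Q_tQ_t^*,\qquad\zeta_t=Q_t^*Z/\sqrt d,\qquad W_t=\sum_{0\le s<t}Q_s\zeta_s.
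\]
Let $\F_t$ be generated by the $\zeta_s$ with $-1\le s<t$. Since $A_t=A_t\Pi_{t+1}$,
\begin{equation}\label{eq:innov}
g_t=\sum_{s=0}^tA_tQ_s\zeta_s+\lambda A_t\Phi(v).
\end{equation}
By induction, $\theta_t$ and $Q_t$ are $\F_t$-measurable, and given $\F_t$ the vector $(I-\Pi_t)Z$ is a standard Gaussian on $\ker\Pi_t$. Hence the $\zeta_t$ are i.i.d.\ $\mathcal N(0,I/d)$.

\paragraph{Scales.} Define
\[
\epsilon_0=d^{(h+1-k)/2},\qquad \epsilon=\max(\epsilon_0,\rho^{-4}\nu).
\]
Then $d^{-(k-2)/2}\le\epsilon_0\le\epsilon\le d^{-1/2}$ and $Nd^{1-k}\le\rho^8\epsilon_0^2$. Overlaps, covariances and coupling errors at lag $j$ will be measured, respectively, by
\[
w_j=\rho^{j+4}+d^{-1/2},\qquad\omega_j=\rho^{j+4}+\epsilon_0,\qquad a_j=\rho^{j+5}+\epsilon .
\]
These sequences decrease in $j$. For $i,i'\ge1$ and $j\ge0$,
\begin{equation}\label{eq:weights}
w_i^{k-2}\le C\omega_i,\quad \omega_i\omega_{i'}\le\rho^4\omega_{i+i'},\quad \omega_ia_j\le\rho^4a_{i+j},\quad \omega_{j+1}\le a_j\le\rho^{-1}a_{j+1}.
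\end{equation}

\section{Coupling to a Process with Short Memory}

\subsection{The reference process}
A \emph{path} of length $p\ge1$ is a sequence $\pi=(i_0,\dots,i_p)$ of nonnegative integers in which consecutive entries differ. For a sequence of vectors $x=(x_i)$, let
\[
\Gamma_\pi(x)=\Gamma(x_{i_0},x_{i_1})\cdots\Gamma(x_{i_{p-1}},x_{i_p}).
\]
Set $c(\pi)=0$ unless $i_1,\dots,i_{p-1}\le i_p\le i_0$. In that case let $j=\#\{l\ge1:i_l=i_p\}$ and set
\[
c(\pi)=(-1)^{p-j}\binom{-1/2}{j-1}\ \text{ if }i_p<i_0,\qquad c(\pi)=(-1)^{p-j}\binom{1/2}{j}\ \text{ if }i_p=i_0.
\]
Thus $|c(\pi)|\le1$. Let $\mathcal P_t$ be the set of paths of length at most $\ell$ that start at $t$, stay in $[t-2\ell,t]$ and end in $[t-\ell,t]$. Define
\[
\mem_t(x)=\sum_{\pi\in\mathcal P_t}c(\pi)\,\Gamma_\pi(x)\,\zeta_{i_p}.
\]

\begin{definition}
For $r\ge0$, the \emph{copy started at time $r$} is given by $\psi^r_s=0$ for $s<r$, by $\psi_r^r=\zeta_{r-1}/\|\zeta_{r-1}\|$, and by
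\[
\psi^r_{t+1}=U\big(\psi_t^r,\ \zeta_t+\mem_t(\psi^r)\big),\qquad t\ge r.
\]
For $r<0$ let $\psi^r=\psi^0$. The reference process is $\psi_t=\psi_t^{t-\ell+1}$.
\end{definition}
Paths that visit a time before $r$ contribute nothing to $\mem_t(\psi^r)$. So $\psi_t^r$ is an equivariant function of $(\zeta_s)_{r-1\le s<t}$ and lies in their span. In particular, $\psi_t$ is uniform and independent of $\F_{t-\ell}$.

\begin{definition}
The run is \emph{coupled up to time $t$} if, for all $0\le s\le t$ and $s-\ell\le r\le s$,
\begin{align}
\|\theta_s-\psi_s^r\|&\le a_{s-r},\label{eq:H1}\\
|\theta_s\cdot\theta_{s-1}-\psi_s^r\cdot\psi_{s-1}^r|&\le\rho^2a_{s-r}\qquad(\text{if }s\ge1).\label{eq:H2}
\end{align}
\end{definition}
The run is always coupled up to time $0$. Since $\rho^\ell\le d^{-k}$, \eqref{eq:H1} implies
\begin{equation}\label{eq:close}
\|\theta_s-\psi_s\|\le2\epsilon\le2/\sqrt d.
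\end{equation}

Let $\mathcal X_s$ be the $\F_s$-measurable family consisting of $v$, $\zeta_{s-1}$, $\theta_s$, and the vectors $\psi_s^r$ and $\theta_s-\psi_s^r$ for $s-\ell\le r\le s$. By Gaussian concentration, with high probability,
\begin{equation}\label{eq:gauss}
\big|\|\zeta_t\|-1\big|\lesssim d^{-1/2},\qquad |\zeta_t\cdot x|\lesssim d^{-1/2}\|x\|,\qquad \big\|[\zeta_{-1},\dots,\zeta_N]\big\|\lesssim\sqrt{1+N/d}
\end{equation}
for all $s\le t\le N$ and $x\in\mathcal X_s$, and also $|\zeta_{-1}\cdot v|\lesssim d^{-1/2}$. We work on this event. Any $O(\ell^2)$ of the $\zeta_t$ are then nearly orthonormal, so a vector $y$ in their span has coefficients at most $2\|y\|$.

\subsection{The distant past}
Call a time $t$ \emph{regular} if
\[
\big\|(\Gamma_{ij})_{0\le i,j<t}-I\big\|\le\tfrac12\qquad\text{and}\qquad\Big\|\sum_{0\le i<t}\theta_i\theta_i^\top\Big\|\le(1+N/d)\log^{C_1}d,
\]
where $C_1$ is fixed in the next proof. This event is $\F_t$-measurable, holds for $t\le0$, and implies that all earlier times are regular. At a regular time, $\Pi_t$ is the projection onto the span of the ranges of $A_0^*,\dots,A_{t-1}^*$, and therefore
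\begin{equation}\label{eq:frame}
\|\Pi_tX\|^2\le2\sum_{i<t}\|A_iX\|^2\qquad(X\in\cH).
\end{equation}
The contribution of the distant past to $g_t$ is $e_t=A_tW_{t-\ell}$.

\begin{lemma}\label{lem:far}
With high probability, the following hold for every $t\le N$ such that the run is coupled up to time $t$.
\begin{enumerate}
\item[(i)] $|\theta_t\cdot v|\lesssim d^{-1/2}$, and $|\theta_t\cdot x|\lesssim w_{t-s}\|x\|$ for all $0\le s<t$ and $x\in\mathcal X_s$. In particular, $\|\Gamma_{st}\|\lesssim\omega_{t-s}$.
\item[(ii)] The time $t+1$ is regular.
\item[(iii)] $\|e_t\|\lesssim\rho^4\epsilon_0$, \ $|v\cdot e_t|\lesssim\epsilon_0/\sqrt d$, \ and $\|[e_0,\dots,e_t]\|\lesssim1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The first bound follows from \eqref{eq:close}. For the second, let $r=\max(s+1,t-\ell)$. The unit vector $\psi_t^r$ is a combination of at most $\ell+1$ innovations with indices at least $s$. Hence $|\psi_t^r\cdot x|\lesssim d^{-1/2}\|x\|$ by \eqref{eq:gauss}. Moreover $\|\theta_t-\psi_t^r\|\le a_{t-r}\le2w_{t-s}$. The bound on $\Gamma_{st}$ follows from \eqref{eq:gamma} and \eqref{eq:weights}.

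For (ii) and (iii) we apply Lemma~\ref{lem:sample} to several families of polynomials $p_j$. By \eqref{eq:close}, we may evaluate them at $z_j=\theta_j$ for $j\le t$, taking $z_j=\psi_j$ for $j>t$.

(ii) The choice $p_j(z)=z$ gives the second condition of regularity and determines $C_1$. Next let $p_j(z)$ be the block column $(\Gamma(\theta_i,z))_{i<j-\ell}$, padded with zeros, if $j-\ell$ is regular, and let $p_j=0$ otherwise. At a regular time the stacked operator $(A_i)_{i<j-\ell}$ has squared norm at most $3/2$. So Lemma~\ref{lem:kernel} gives
\[
\|\E_\mu p_jp_j^\top\|\le Cd^{-h},\qquad\E_\mu\|p_j\|_F^2\le CNd^{2-k}\le CNd^{-h}.
\]
By induction we may assume that $t$ is regular. Then the part of $(\Gamma_{ij})_{i,j\le t}$ with $i<j-\ell$ has squared norm
\[
\Big\|\sum_{j\le t}p_j(\theta_j)p_j(\theta_j)^\top\Big\|\lesssim Nd^{-h}\le\rho^9.
\]
The same holds for its transpose. The part with $1\le|i-j|\le\ell$ has norm $\tO(\rho^5)$ by (i), and the diagonal blocks equal $I$. Thus $t+1$ is regular.

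(iii) Let $s$ be regular and let $u$ be any unit vector. By \eqref{eq:frame} and Lemma~\ref{lem:kernel},
\begin{equation}\label{eq:var}
\E_\mu\|\Pi_sA_z^*u\|^2\lesssim Nd^{1-k}+d^{2-k}(1+N/d)\lesssim\epsilon_0^2,\qquad \E_\mu\|\Pi_sA_z^*\|_F^2\le CNd^{2-k}.
\end{equation}
The polynomial $f_s(z)=A_zW_s=\sum_{i<s}A_zQ_i\zeta_i$ is a martingale in $s$ with conditionally Gaussian increments. We apply Lemma~\ref{lem:conc}(a) to it, working in the subspace of $L^2(\mu)$ of polynomials of degree at most $K+1$.

First regard $f_s$ and $v\cdot f_s$ as vectors. Their total conditional variances are $d^{-1}\E_\mu\|\Pi_sA_z^*\|_F^2$ and $d^{-1}\E_\mu\|\Pi_sA_z^*v\|^2$. Next regard $f_s$ as the operator $\varphi\mapsto\E_\mu[\varphi f_s]$ from $L^2(\mu)$ to $\R^d$, whose squared norm is $\|\E_\mu f_sf_s^\top\|$. Its two variance matrices have the following quadratic forms at unit vectors $u$ and $\varphi$:
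\[
d^{-1}\E_\mu\|\Pi_sA_z^*u\|^2\lesssim d^{h-k}\le d^{-h},\qquad
d^{-1}\big\|\E_\mu[\varphi A_z]\Pi_s\big\|_F^2\le\big\|\E_\mu[\varphi A_z]\big\|^2\le Cd^{-h}.
\]
The second bound uses that the rank is at most $d$, then Cauchy--Schwarz and Lemma~\ref{lem:kernel}. So with high probability, at every regular time $s$,
\begin{equation}\label{eq:field}
\E_\mu\|f_s\|^2\lesssim Nd^{1-k},\qquad\E_\mu(v\cdot f_s)^2\lesssim\epsilon_0^2/d,\qquad\|\E_\mu f_sf_s^\top\|\lesssim d^{-h}.
\end{equation}
Finally apply Lemma~\ref{lem:sample} to $p_j=f_{j-\ell}$ and to $p_j=v\cdot f_{j-\ell}$, replaced by zero if \eqref{eq:field} fails at $s=j-\ell$. Since $e_j=f_{j-\ell}(\theta_j)$, this proves (iii).
\end{proof}

The rest of this appendix is deterministic, on the events of \eqref{eq:gauss} and Lemma~\ref{lem:far}.

\subsection{The recent past}
Suppose that the run is coupled up to time $t$. By Lemma~\ref{lem:far}(i) and \eqref{eq:weights}, a path of length $p$ in $[0,t]$ satisfies
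\begin{equation}\label{eq:path}
\|\Gamma_\pi(\theta)\|\le(\log d)^{Cp}\rho^{4(p-1)}\,\omega_{\max(1,|i_0-i_p|)}.
\end{equation}
There are at most $(2\ell+1)^p$ paths of length $p$ in $[t-2\ell,t]$ with a given start. Sums over such paths therefore converge geometrically in $p$, and the lengths $p>\ell$ contribute at most $d^{-k}$.

\begin{lemma}\label{lem:local}
If the run is coupled up to time $t$, then
\[
g_t=\zeta_t+\mem_t(\theta)+e_t+\lambda A_t\Phi(v)+\tO(\epsilon_0^2).
\]
\end{lemma}
\begin{proof}
The terms of \eqref{eq:innov} with $s<t-\ell$ sum to $e_t$. Fix $s\ge0$ with $t-\ell\le s\le t$. Since $t+1$ is regular, the Schur complement $S_s$ satisfies $S_s\succeq I/2$, and
\begin{equation}\label{eq:chol}
A_tQ_s=A_t(I-\Pi_s)A_s^*\,\big(A_s(I-\Pi_s)A_s^*\big)^{-1/2}.
\end{equation}
Let $t_0=\max(0,t-2\ell)$, and let $\Pi'$ project onto the span of the ranges of the $A_j^*$ with $t_0\le j<s$. We claim that
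\begin{equation}\label{eq:delta}
\|(\Pi_s-\Pi')A_{t'}^*\|\lesssim\epsilon_0\qquad\text{for }t'\in\{s,t\}.
\end{equation}
This is trivial if $t_0=0$. Otherwise, for $t_0\le j\le t$ and any unit vector $u$,
\begin{equation}\label{eq:row}
\sum_{i<t_0}\|\Gamma_{ij}u\|^2\lesssim\omega_{j-t_0+1}^2+\sum_{i<j-\ell}\big(d^{1-k}+d^{2-k}(\theta_i\cdot u)^2\big)\lesssim\omega_{j-t_0+1}^2.
\end{equation}
Here Lemma~\ref{lem:far}(i) handles the at most $\ell$ indices $i\ge j-\ell$. For the other indices we used \eqref{eq:gamma}, the bound $|\theta_i\cdot\theta_j|\lesssim d^{-1/2}$, and regularity.

Expand the inverse of $(\Gamma_{ij})_{t_0\le i,j<s}$ in a Neumann series. This gives $\Pi'A_{t'}^*u=\sum_{t_0\le j<s}A_j^*u_j$, where $u_j$ is a signed sum of the vectors $\Gamma_\pi(\theta)u$ over paths from $j$ to $t'$. By \eqref{eq:path}, $\|u_j\|\lesssim\omega_{t'-j}$. Now apply \eqref{eq:frame} to $X=(I-\Pi')A_{t'}^*u$. The terms with $t_0\le i<s$ vanish, so \eqref{eq:row} gives
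\[
\|\Pi_sX\|\lesssim\omega_{t'-t_0+1}+\sum_{t_0\le j<s}\omega_{t'-j}\,\omega_{j-t_0+1}\lesssim\omega_\ell\le2\epsilon_0.
\]
This proves \eqref{eq:delta}.

The difference $\Pi_s-\Pi'$ is a projection, and the inverse square root is Lipschitz on matrices bounded below by $I/2$. Hence replacing $\Pi_s$ by $\Pi'$ changes \eqref{eq:chol} by $\tO(\epsilon_0^2)$. The same Neumann series gives
\[
A_{t'}(I-\Pi')A_s^*=\mathbf 1_{t'=s}\,I+\sum_\pi(-1)^{p-1}\Gamma_\pi(\theta),
\]
summed over paths from $t'$ to $s$ whose interior entries lie in $[t_0,s)$. Expand the power $-1/2$ by the binomial series if $s<t$, and the power $1/2$ if $s=t$. Each resulting path splits uniquely at its visits to $s$, so its coefficient is $c(\pi)$. The constant term for $s=t$ produces $\zeta_t$. Summing over $s$ and discarding the lengths $p>\ell$ completes the proof.
\end{proof}

\begin{lemma}[Contraction]\label{lem:contract}
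If the run is coupled up to time $t<N$, then it is coupled up to time $t+1$. Moreover,
\begin{equation}\label{eq:gsize}
\|g_t-\zeta_t\|\lesssim\rho^7,\qquad|\theta_t\cdot g_t|\lesssim\rho^9.
\end{equation}
\end{lemma}
\begin{proof}
Fix $t-\ell<r\le t$. Write $\tilde\theta=\psi^r$, $\tilde g_t=\zeta_t+\mem_t(\tilde\theta)$ and $a=a_{t-r}$. Let $q_{ij}=\theta_i\cdot\theta_j$, and use tildes for the corresponding quantities of $\tilde\theta$.

\emph{Step 1: one edge.} Let $\max(r,0)\le i<j\le t$. Lemma~\ref{lem:far}(i) and \eqref{eq:H1} give $|q_{ij}|\lesssim w_{j-i}$ and $|\tilde q_{ij}|\le|\theta_j\cdot\tilde\theta_i|+a_{j-r}\lesssim w_{j-i}$. They also give
\[
|q_{ij}-\tilde q_{ij}|\le|(\theta_j-\tilde\theta_j)\cdot\tilde\theta_i|+|\theta_j\cdot(\theta_i-\tilde\theta_i)|\lesssim a_{j-r}+w_{j-i}a_{i-r}.
\]
By \eqref{eq:weights}, $w_{j-i}^{k-2}a_{i-r}\lesssim\rho^4a_{j-r}$. Therefore
\begin{equation}\label{eq:edge}
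\begin{gathered}
|\xi''(q_{ij})-\xi''(\tilde q_{ij})|\lesssim a_{j-r},\qquad\|\Gamma_{ji}-\tilde\Gamma_{ji}\|\lesssim a_{j-r},\\
\big\|q_{ij}^{k-1}B(\theta_j,\theta_i)-\tilde q_{ij}^{k-1}B(\tilde\theta_j,\tilde\theta_i)\big\|\lesssim\rho^5a_{j-r}.
\end{gathered}
\end{equation}
The last bound gains a factor $w_{j-i}\le2\rho^5$ from the extra power of the overlap. All three bounds also hold if $0\le i<r\le j$. In that case the terms with tildes vanish and $|q_{ij}|^{k-2}\lesssim\omega_{j-r+1}\le a_{j-r}$.

\emph{Step 2: paths of length $p\ge2$.} Write $\Gamma_\pi(\theta)-\Gamma_\pi(\tilde\theta)$ as a telescoping sum. Its $l$th term has factors $\tilde\Gamma$ up to $i_l$, then the difference on the edge $(i_l,i_{l+1})$, then factors $\Gamma$. This term vanishes unless $i_0,\dots,i_l\ge r$. In that case the difference is $\tO(a_{i_l-r})$ by \eqref{eq:edge}. Every other edge $(i,j)$ contributes $\tO(\omega_{|i-j|})$, and the first $l$ edges cover a distance of at least $t-i_l$. By \eqref{eq:weights}, the term has norm at most $(\log d)^{Cp}\rho^{4(p-1)}a$. All these paths together contribute $\tO(\rho^4a)$ to $\mem_t(\theta)-\mem_t(\tilde\theta)$.

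\emph{Step 3: paths of length one.} For $s<t$, \eqref{eq:gamma} and Step 1 give
\[
(\Gamma_{ts}-\tilde\Gamma_{ts})\zeta_s=\alpha^{-2}\big(\xi''(q_{st})-\xi''(\tilde q_{st})\big)(\theta_t\cdot\zeta_s)\,\theta_s+\tO(\rho^4a).
\]
If $s\le t-2$, then $|\theta_t\cdot\zeta_s|\lesssim\rho^5$ because $\zeta_s\in\mathcal X_{s+1}$, so the whole expression is $\tO(\rho^4a)$. If $s=t-1$, then $|q_{st}-\tilde q_{st}|\le\rho^2a$ by \eqref{eq:H2}. The last three terms in Lemma~\ref{lem:local} are $\tO(\rho^4\epsilon_0+\nu+\epsilon_0^2)=\tO(\rho^4a)$. We conclude that
\[
g_t-\tilde g_t=\tO(\rho^2a)\,\theta_{t-1}+\tO(\rho^4a),
\]
where the first term is absent if $t=0$. Since $|q_{t-1,t}|\lesssim\rho^5$,
\begin{equation}\label{eq:dg}
\|g_t-\tilde g_t\|\lesssim\rho^2a,\qquad|\theta_t\cdot(g_t-\tilde g_t)|\lesssim\rho^4a.
\end{equation}

\emph{Step 4: the update.} For $r=t$ we have $\tilde g_t=\zeta_t$ and $a\le2\rho^5$, so \eqref{eq:dg} and \eqref{eq:gauss} give \eqref{eq:gsize}. By \eqref{eq:update}, it follows that $\|\theta_{t+1}-\psi_{t+1}^{t+1}\|\lesssim\rho^7$ and $|q_{t,t+1}|\lesssim\rho^9$. These imply \eqref{eq:H1} and \eqref{eq:H2} for $s=r=t+1$.

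Now return to $t-\ell<r\le t$. By \eqref{eq:dg}, \eqref{eq:gauss} and \eqref{eq:gsize},
\[
\theta_t\cdot g_t-\tilde\theta_t\cdot\tilde g_t=\theta_t\cdot(g_t-\tilde g_t)+(\theta_t-\tilde\theta_t)\cdot\zeta_t+(\theta_t-\tilde\theta_t)\cdot(\tilde g_t-\zeta_t)=\tO(\rho^4a).
\]
So the vectors \eqref{eq:update} for $(\theta_t,g_t)$ and $(\tilde\theta_t,\tilde g_t)$ have norms $1+\tO(\rho^7)$ and differ by $\tO(\rho^2a)$. This gives $\|\theta_{t+1}-\tilde\theta_{t+1}\|\lesssim\rho^2a$. The overlap $q_{t,t+1}$ equals $\gamma+\kappa\,\theta_t\cdot g_t=\tO(\rho^9)$ divided by the norm of \eqref{eq:update}, and likewise with tildes. This gives $|q_{t,t+1}-\tilde q_{t,t+1}|\lesssim\rho^4a$. Finally $a\le\rho^{-1}a_{t+1-r}$. In both bounds a spare factor $\rho$ remains to absorb the logarithms, which proves \eqref{eq:H1} and \eqref{eq:H2} for $s=t+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:structure}}
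By Lemma~\ref{lem:contract}, the run is coupled up to time $N$. The bounds on $\theta_t\cdot v$ and $\psi_s\cdot\psi_t$ follow from Lemma~\ref{lem:far}(i) and \eqref{eq:close}. It remains to control $E_t$.

By \eqref{eq:gamma}, the vector $\Gamma_\pi(\theta)\zeta_s$ is a combination of $\zeta_s$ and the iterates along $\pi$, with coefficients that obey the bound in \eqref{eq:path}. Lemma~\ref{lem:local}, \eqref{eq:signal} and \eqref{eq:gsize} therefore give
\[
\theta_{t+1}=(1+\delta_t)(\zeta_t+y_t)+\sum_{i=\max(0,t-2\ell)}^t(b_{ti}\theta_i+b'_{ti}\zeta_i),\qquad |\delta_t|+\sum_i(|b_{ti}|+|b_{ti}'|)\le\rho,
\]
where
\[
y_t=e_t+\lambda\alpha^{-1}\xi'(\theta_t\cdot v)\,v+\tO(\epsilon_0^2).
\]
Substitute this identity into itself $\ell$ times, using $\theta_0=\zeta_{-1}/\|\zeta_{-1}\|$ when time $0$ is reached. With $J_t=[t-3\ell^2,t]$, the result is
\begin{equation}\label{eq:linear}
\theta_{t+1}-\psi_{t+1}=x_t+y_t+\sum_{i\in J_t,\,i\ge0}b''_{ti}y_i+O(d^{-k}),\qquad\sum_i|b''_{ti}|\le C\rho,
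\end{equation}
where $x_t$ lies in the span of $(\zeta_i)_{i\in J_t}$. All other terms of \eqref{eq:linear} have norm $\tO(\epsilon)$, so the coefficients of $x_t$ are $\tO(\epsilon)$. Thus $[x_0,\dots,x_{N-1}]$ is the matrix of innovations times a band matrix with entries $\tO(\epsilon)$. By \eqref{eq:gauss} and $\epsilon_0^2N/d\le d^{2h-k}\le1$,
\[
\|[x_0,\dots,x_{N-1}]\|\lesssim\epsilon\sqrt{1+N/d}\lesssim1+\rho R,\qquad|v\cdot x_t|\lesssim\frac{\epsilon}{\sqrt d}\le\frac{\epsilon_0}{\sqrt d}+\rho\nu .
\]
Taking the inner product of \eqref{eq:linear} with $v$ gives $|v\cdot(\theta_t-\psi_t)|\lesssim\nu+\epsilon_0/\sqrt d\lesssim\rho/\sqrt d$. Hence $\lambda\alpha^{-1}\xi'(\theta_t\cdot v)=\beta_t+\tO(\rho\nu)$, and
\[
E_t=x_t+\Big(e_t+\sum_ib''_{ti}e_i\Big)+\tO(\rho\nu)\,v+\tO(\epsilon_0^2).
\]
As matrices with columns indexed by $t$, the last three terms have operator norms $\tO(1)$, $\tO(\rho R)$ and $\tO(\sqrt N\epsilon_0^2)$. The first of these bounds uses Lemma~\ref{lem:far}(iii) and the fact that $(b''_{ti})$ is a band matrix. Since $\epsilon_0^2\le\epsilon_0/\sqrt d=d^{-\lceil k/2\rceil/2}$, we have $\sqrt N\epsilon_0^2\le1$. The same decomposition and Lemma~\ref{lem:far}(iii) give the bound on $v\cdot E_t$. \qed

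\section{Proof of the Odd $k$ Case}

\begin{proof}[Proof of Theorem~\ref{thm:odd}]
Each $\psi_t$ is uniform and $k-1$ is even. So $\bar\beta=\E\beta_t$ lies between $c\nu$ and $C\nu$, and $\E\beta_t^2\le C\nu^2$. Also $|\beta_t|\lesssim\nu$ with high probability. Lemma~\ref{lem:conc}(c) gives
\[
\Big\|\sum_t\psi_t\Big\|\lesssim\sqrt N,\qquad\Big|\sum_tv\cdot\psi_t\Big|\lesssim\sqrt{N/d},\qquad\Big|\sum_t(\beta_t-\bar\beta)\Big|\lesssim\nu\sqrt N\le\sqrt{N/d}.
\]
By Theorem~\ref{thm:structure}, $\|\sum_tE_t\|\lesssim\sqrt N(1+\rho R)$. For odd $k$ we also have $d^{-\lceil k/2\rceil/2}\le(Nd)^{-1/2}$. Therefore
\[
\|\bar\theta-\bar\beta v\|\lesssim\nu\,(R^{-1}+\rho),\qquad|v\cdot\bar\theta-\bar\beta|\lesssim\nu\,\big((R\sqrt d)^{-1}+\rho\big).
\]
The first bound proves the first claim. If $N\ge\rho^{-2}N_\star$, then
\begin{equation}\label{eq:R}
R\ge\rho^{-1}\lambda^{-1/(k-2)}\ge\rho^{-1}d^{-1/2}.
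\end{equation}
Thus $v\cdot\bar\theta\ge\bar\beta/2$, while $\|\bar\theta\|\lesssim\nu(1+R^{-1})$. This gives $\hat\theta\cdot v\gtrsim\min(1,R)$. The inequality $N_\star\le d^h$ forces $n\ge d^{k/2}$, and so $\lambda\ge d^{1/4}$. By \eqref{eq:R}, $\lambda(\hat\theta\cdot v)^{k-2}\gtrsim\min(\lambda,\rho^{-1})=\rho^{-1}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hess}]
Let $m=\hat\theta\cdot v>0$. By Lemma~\ref{lem:inj}, $\|\nabla^2L(\hat\theta)+\xi''(m)vv^\top\|\le C/\lambda$. By Theorem~\ref{thm:odd}, $\xi''(m)\ge cm^{k-2}\gtrsim1/(\rho\lambda)$. The Davis--Kahan theorem gives the claim.
\end{proof}

\section{Proof of the Even $k$ Case}

\begin{proof}[Proof of Theorem~\ref{thm:even}]
We may assume $R\ge1$. Put $D=\sqrt{N/d}$, so that $1\le R\le\rho D$. Lemma~\ref{lem:conc}(c), applied to $\psi_t\psi_t^\top$, gives $\|[\psi_0,\dots,\psi_N]\|\lesssim D$. The vector $(\beta_t)_t$ has norm $\tO(R)$. Insert Theorem~\ref{thm:structure} into both factors of $\theta_t\theta_{t+1}^\top$, with $\beta_{-1}=0$ and $E_{-1}=0$. In operator norm,
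\[
\sum_{t<N}\theta_t\theta_{t+1}^\top=\sum_{t<N}\psi_t\psi_{t+1}^\top+\Big(\sum_{t<N}\beta_t\psi_t\Big)v^\top+v\Big(\sum_{t<N}\beta_{t-1}\psi_{t+1}\Big)^\top+\tO\big((1+\rho R)D\big).
\]
By Lemma~\ref{lem:conc}(c), the three sums on the right are within $\tO(D)$ of their means. We compute these means from the orthogonal invariance of $(\psi_t)_t$. The first is a multiple of $I$. For the second, since $k$ is even,
\[
\E[\beta_t\psi_t]=\lambda\alpha^{-1}\E_\mu\big[(z\cdot v)\,\xi'(z\cdot v)\big]\,v=c'\nu d^{-1/2}v,\qquad c\le c'\le C.
\]
For the third, condition on $q=\psi_{t-1}\cdot\psi_{t+1}$. Then $\psi_{t-1}$ is still uniform and $\E[\psi_{t+1}\mid q,\psi_{t-1}]=q\psi_{t-1}$. Hence $\E[\beta_{t-1}\psi_{t+1}]=\E[q]\,\E[\beta_{t-1}\psi_{t-1}]$, where $|\E q|\le2\rho$ by Theorem~\ref{thm:structure}. Since $N\nu d^{-1/2}=RD$, there is a scalar $\chi$ such that
\[
N\hat M=\chi I+c'RD\big(vv^\top+\tO(R^{-1}+\rho)\big).
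\]
The Davis--Kahan theorem completes the proof.
\end{proof}

\section{Useful Lemmas}

\begin{lemma}\label{lem:kernel}
We have $\Gamma(\theta,\theta)=I$, and \eqref{eq:gamma} and \eqref{eq:signal} hold. For unit vectors $\theta,u$ and $z\sim\mu$,
\begin{gather*}
\E_\mu\|\Gamma(\theta,z)u\|^2\le C\big(d^{1-k}+d^{2-k}(\theta\cdot u)^2\big),\\
\E_\mu\|\Gamma(\theta,z)\|_F^2\le Cd^{2-k},\qquad\|\E_\mu A_z^*A_z\|\le Cd^{-h}.
\end{gather*}
\end{lemma}
\begin{proof}
Write $P=P_\theta^\perp$ and $P'=P_{\theta'}^\perp$. Differentiating $\langle\Phi(\theta),\Phi(\theta')\rangle=\xi(q)$ gives $A_\theta\Phi(v)=\xi(m)\theta+\alpha^{-1}\xi'(m)Pv$ and
\[
\Gamma(\theta,\theta')=\xi(q)\theta\theta'^\top+\frac{\xi'(q)}{\alpha}\big(\theta\theta^\top P'+P\theta'\theta'^\top\big)+\frac{\xi'(q)}{\alpha^2}PP'+\frac{\xi''(q)}{\alpha^2}P\theta'\theta^\top P'.
\]
Substituting $P\theta'=\theta'-q\theta$ and $P'\theta=\theta-q\theta'$ proves the identities. The first two bounds follow from \eqref{eq:gamma} and $\E_\mu(\theta\cdot z)^{2j}\le Cd^{-j}$.

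For the last bound, let $X$ be a symmetric tensor of order $j$. Let $\operatorname{tr}^iX$ be its contraction over $i$ pairs of indices, so that $\|\operatorname{tr}^iX\|^2\le d^i\|X\|^2$. Wick's formula gives
\[
\E_\mu\langle X,z^{\otimes j}\rangle^2\le Cd^{-j}\sum_{i\le j/2}\|\operatorname{tr}^iX\|^2\le Cd^{-\lceil j/2\rceil}\|X\|^2.
\]
For $X\in\cH$, the function $\langle X,\Phi(z)\rangle$ and its partial derivatives are sums of forms of degrees $j\ge k-1$. Their coefficient tensors have total squared norm at most $C\|X\|^2$. Since $\lceil(k-1)/2\rceil=h$, we get $\E_\mu\|A_zX\|^2\le Cd^{-h}\|X\|^2$.
\end{proof}

\begin{lemma}\label{lem:inj}
With high probability, the gradient and Hessian of $\theta\mapsto\langle Z,\Phi(\theta)\rangle$ have norm at most $C\sqrt d$ on the whole unit ball.
\end{lemma}
\begin{proof}
The component of $Z$ of order $j$ is a $j$-linear form whose value at any $j$ unit vectors is a standard Gaussian. Its supremum over unit vectors is at most twice its maximum over a product of $1/(2j)$-nets, which has $e^{O(d)}$ points. A union bound shows that this supremum is at most $C\sqrt d$, and the claim follows.
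\end{proof}

\section{Concentration Inequalities}

We use two published results. The first is the matrix Freedman inequality \citep[Corollary~1.3]{tropp}. Let $X_i$ be $D_1\times D_2$ martingale differences with $\|X_i\|\le b$. Let $V$ be the larger of the norms of the variance matrices $\sum_i\E_{i-1}X_iX_i^\top$ and $\sum_i\E_{i-1}X_i^\top X_i$. Then
\[
\Pr\Big[\Big\|\sum_iX_i\Big\|\ge x,\ V\le\varsigma^2\Big]\le(D_1+D_2)\exp\Big(-\frac{x^2/2}{\varsigma^2+bx/3}\Big).
\]
The second is hypercontractivity on the sphere \citep{beck}. A polynomial $f$ of degree $j$ satisfies $\|f\|_{L^p(\mu)}\le(p-1)^{j/2}\|f\|_{L^2(\mu)}$ for $p\ge2$. Taking $p=\log^2d$ shows that, for bounded degree, $|f(z)|\lesssim\|f\|_{L^2(\mu)}$ with high probability.

\begin{lemma}\label{lem:conc}
Let $X_i$ be $O(N)$ adapted random matrices of polynomial size, and let $b,\varsigma>0$ be deterministic. Each conclusion below holds with high probability.
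\begin{enumerate}
\item[(a)] Suppose that $X_i$ is the image of $\zeta_i$ under an $\F_i$-measurable linear map. If $V\le\varsigma^2$, then $\|\sum_iX_i\|\lesssim\varsigma$.
\item[(b)] Suppose that $X_i\succeq0$, that $\|\E_{i-1}X_i\|\le\varsigma$, and that $\|X_i\|\lesssim b$ with high probability. Then $\|\sum_iX_i\|\lesssim N\varsigma+b$.
\item[(c)] Suppose that $X_i$ is a function of $(\zeta_s)_{|s-i|\le2\ell}$, and that $\E X_iX_i^\top$ and $\E X_i^\top X_i$ have norm at most $\varsigma^2$. Suppose also that $\|X_i\|\le d^Cb$ always and $\|X_i\|\lesssim b$ with high probability. Then $\|\sum_i(X_i-\E X_i)\|\lesssim\varsigma\sqrt N+b$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each part reduces to Freedman's inequality. For (a), reveal the coordinates of each $\zeta_i$ one at a time, and stop just before the variance would exceed $\varsigma^2$. Truncate each coordinate symmetrically at $d^{-1/2}\log d$. The increments are then centered and bounded by $\varsigma\log d$. For (b), replace $X_i$ by zero when it exceeds its high-probability bound, and center. The resulting variance is $\tO(bN\varsigma)$. For (c), truncate in the same way, which moves each mean by $d^{-\omega(1)}b$. Then split the indices into residue classes modulo $4\ell+1$, within which the terms are independent.
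\end{proof}

\begin{lemma}[Sampling near uniform points]\label{lem:sample}
For $0\le j\le N$, let $p_j$ be an $\F_{j-\ell}$-measurable matrix-valued polynomial of bounded degree, all of the same polynomial size. Suppose that $\|\E_\mu p_jp_j^\top\|\le\varsigma$ and $\E_\mu\|p_j\|_F^2\le b$. Then with high probability, simultaneously for all unit vectors $z_j$ with $\|z_j-\psi_j\|\le2/\sqrt d$,
\[
\max_j\|p_j(z_j)\|_F^2\lesssim b,\qquad\Big\|\sum_jp_j(z_j)p_j(z_j)^\top\Big\|\lesssim N\varsigma+b.
\]
\end{lemma}
\begin{proof}
Replace each entry of $p_j$ by the harmonic polynomial that agrees with it on the sphere. Define the finite sum
\[
M_j(x)=\sum_{i\ge0}d^{-i}\sum_{\mathbf l\in[d]^i}\partial_{\mathbf l}p_j(x)\,\partial_{\mathbf l}p_j(x)^\top.
\]
Taylor's formula and Cauchy--Schwarz give $p_j(z_j)p_j(z_j)^\top\preceq CM_j(\psi_j)$. If $f$ is a harmonic polynomial of bounded degree with homogeneous parts $f_i$, then
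\[
\E_\mu\|\nabla f\|^2=\sum_ii(2i+d-2)\,\E_\mu f_i^2\le Cd\,\E_\mu f^2.
\]
Derivatives of harmonic polynomials are harmonic. Iterating this inequality on the entries of $u^\top p_j$, for each vector $u$, gives $\E_\mu M_j\preceq C\,\E_\mu p_jp_j^\top$.

Recall that $\psi_j$ is uniform and independent of $\F_{j-\ell}$. The trace of $M_j$ is a sum of polynomially many squares of polynomials, so hypercontractivity gives $\operatorname{tr}M_j(\psi_j)\lesssim b$. This is the first claim. The matrix $M_j(\psi_j)$ is $\F_j$-measurable, and its mean given $\F_{j-\ell}$ has norm at most $C\varsigma$. Applying Lemma~\ref{lem:conc}(b) to each residue class modulo $\ell$ gives the second claim.
\end{proof}

\section{Tensor PCA}

We prove Theorem~\ref{thm:restart}. The restart point depends on the noise. To handle this, we adapt the change of measure of \citet{ds} and the comparison with a signal-free trajectory of \citet{khoury}.

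Let $\vartheta_0=\hat\theta,\vartheta_1,\dots$ be the restarted iterates and let $m_j=\vartheta_j\cdot v$. Then $\vartheta_{j+1}$ is the direction of
\[
x_j=F(\vartheta_j)+y_jv,\qquad y_j=\sqrt k\,\lambda m_j^{k-1},\qquad F(\theta)=\gamma\theta+(kd)^{-1/2}\nabla\langle Z,\theta^{\otimes k}\rangle .
\]
By Lemma~\ref{lem:inj}, on the sphere $F$ is bounded by a constant $C_2$ and is $C_2$-Lipschitz. The condition $N_\star\le d^h$ gives $\lambda\ge d^{1/4}$. Let $c_\circ=0.8/(C_2+1)$. Once $|m_j|\ge c_\circ$, all later iterates are within $C/\lambda$ of $\pm v$, with the plus sign if $k$ is odd. For even $k$, Theorem~\ref{thm:even} shows that this already happens at $j=0$. From now on let $k$ be odd.

\paragraph{A comparison tensor.} Set
\[
Y'=Z/\sqrt d+\lambda\Pi_N\Phi(v).
\]
Since $A_t\Pi_N=A_t$ for $t<N$, running the recursion on $Y'$ in place of $\lambda T$ produces the same $\theta_0,\dots,\theta_N$ and the same $\hat\theta$. Let $\vartheta_j'$ be the iterates restarted from $\hat\theta$ on $Y'$, and let $x_j'$ be their updates before normalization. Put $u_t=\lambda Q_t^*\Phi(v)$. By \eqref{eq:frame} and \eqref{eq:signal}, with high probability,
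\begin{equation}\label{eq:seen}
\sum_{t<N}\|u_t\|^2=\|\lambda\Pi_N\Phi(v)\|^2\lesssim N\nu^2=R^2.
\end{equation}

We compare the law of $(\zeta_{-1},Y')$ with the null law, which is that of $(\zeta_{-1},Z/\sqrt d)$. Under the null law, the successive coordinates of the tensor along $Q_0,\dots,Q_{N-1}$ are i.i.d.\ $\mathcal N(0,I/d)$. For $Y'$ they equal $\zeta_t+u_t$, with $u_t$ predictable. Given these coordinates, the rest of the tensor has the same law in both cases. The log-likelihood ratio at $(\zeta_{-1},Y')$ is therefore
\[
\sum_{t<N}\Big(d\,\zeta_t\cdot u_t+\frac d2\|u_t\|^2\Big).
\]
By \eqref{eq:seen}, \eqref{eq:R} and Lemma~\ref{lem:conc}(a), it is at most $\Lambda=dR^2\log^Cd$ with high probability. Under the null law every restarted iterate is uniform, because the whole procedure is equivariant. Hence
\[
\Pr\big[|v\cdot\vartheta_j'|\ge x\big]\le2e^{\Lambda-dx^2/2}+d^{-\omega(1)}.
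\]
So with high probability $|v\cdot\vartheta'_j|\lesssim\min(1,R)$ for all $j\le d$. By \eqref{eq:seen}, $x_j'=F(\vartheta_j')+\tO(R)$. It follows that $|v\cdot x_j'|=\|x_j'\|\,|v\cdot\vartheta_{j+1}'|\lesssim R$.

\paragraph{Growth of the correlation.} We show by induction that, for $j\le\lceil\log_2d\rceil$,
\[
\|\vartheta_j-\vartheta_j'\|\le3m_j,\qquad m_j\ge\min(c_\circ,2^jm_0).
\]
This is clear for $j=0$. Assume it for $j$. Theorem~\ref{thm:odd} then gives $m_j\lesssim\rho y_j$. We also have $R\lesssim\rho y_j$. Indeed, if $R\le1$ then $R\lesssim m_j$, and if $R>1$ then $y_j\gtrsim\lambda\ge R/\epsilon_0$. Consequently
\[
\|x_j-x_j'-y_jv\|\le3C_2m_j+\tO(R)\le0.1\,y_j,\qquad|v\cdot x_j'|\le0.1\,y_j.
\]
Thus $m_{j+1}\ge0.8\,y_j/\|x_j\|$, and
\[
\|\vartheta_{j+1}-\vartheta'_{j+1}\|\le\frac{2\|x_j-x_j'\|}{\|x_j\|}\le\frac{2.2\,y_j}{\|x_j\|}\le3m_{j+1}.
\]
Since $\|x_j\|\le C_2+y_j$, we also get $m_{j+1}\ge c_\circ\min(1,y_j)\ge\min(c_\circ,2m_j)$. This completes the induction. By Theorem~\ref{thm:odd} and \eqref{eq:R}, $m_0\ge d^{-1/2}$. Hence $m_j\ge c_\circ$ at $j=\lceil\frac12\log_2d\rceil$, which proves the theorem. \qed

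\section{Single-Index Models}

We prove Corollary~\ref{cor:iid}. Let $\cH_{\mathrm{sym}}\subset\cH$ be the subspace of symmetric tensors. The loss $L$ depends only on the projection of $T$ onto it. Let $\Psi(x)\in\cH_{\mathrm{sym}}$ collect the normalized Hermite tensors of orders $k,\dots,K$. Then $\E\Psi\Psi^\top=I$, and $\langle\Psi(x),\Phi(\theta)\rangle=\sigma(\theta\cdot x)$ for unit $\theta$. With $n'=n\tau^2$, put
\[
\hat T=\frac1{n'}\sum_iy_i\Psi(x_i),\qquad\hat\Sigma=\frac1{n'}\sum_i\Psi(x_i)\Psi(x_i)^\top.
\]
On the sphere, the empirical correlation loss is $-\frac1{n'}\sum_iy_i\sigma(\theta\cdot x_i)=-\langle\hat T,\Phi(\theta)\rangle$. Given the inputs, $\hat T$ has law $\mathcal N(\hat\Sigma\Phi(v),\hat\Sigma/n)$. When $\|\hat\Sigma-I\|\le1/2$, the Kullback--Leibler divergence of this law from $\mathcal N(\Phi(v),I/n)$ is at most $2n\|\hat\Sigma-I\|_F^2$. The coordinates of $\Psi$ have bounded fourth moments, so
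\[
n\,\E\|\hat\Sigma-I\|_F^2\le Cd^{2K}/\tau^2=o(1).
\]
By Pinsker's inequality, the law of $\hat T$ is within total variation distance $o(1)$ of the law of the symmetric part of $T$. Theorems~\ref{thm:odd} and~\ref{thm:even} therefore transfer. \qed

\end{document}
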